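# Quantitative Contracts for Multi-Agent Systems: Exact Soundness Beyond Safety and Satisfaction Checking in Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Good-enough decomposition contracts (GEDCs), introduced by Dewes and Dimitrova, reduce the verification of a multi-agent system against an LTL[$\mathcal F$] specification to one check per agent. They were stated to be sound and complete when the shared requirement is a safety property, with a doubly exponential bound on each check. We show that the soundness statement is false, already for two agents, and we replace it. Keeping the original satisfaction relation, we characterize exactly the sound $\omega$-regular contracts for synchronous finite-state agents. The characterization allows arbitrary LTL[$\mathcal F$] shared requirements and partial observation, and is 2EXPTIME-complete to decide. We identify a subclass of GEDCs that is sound and still complete in this generality. We then reduce the per-agent check to singly exponential time and prove that it is PSPACE-complete. Finally, we give a per-agent rule in PSPACE that is sound for every $\omega$-regular contract and agrees with the original rule on the sound ones. The complexity bounds assume that satisfaction values are rationals of polynomial length and that quality functions can be evaluated in polynomial time.

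## 1 Introduction

The agents of a multi-agent system (MAS) are often built and revised separately, although the system is judged as a whole. Contracts (Benveniste et al. 2018) support this way of working by giving each agent an obligation that can be checked in isolation. A contract must be *sound*: any implementations that meet their obligations must together form a correct system.

Dewes and Dimitrova (2024), henceforth DD, develop such contracts for the quantitative logic LTL[$\mathcal F$] (Almagor, Boker, and Kupferman 2016), extending their work on synthesis (Dewes and Dimitrova 2023). A specification combines local requirements $\varphi_a$ with a shared safety requirement $\Psi$. Correctness is *good-enough satisfaction* (Almagor and Kupferman 2020): on each input, the system must attain the best value possible for that input. Theorems 1 and 2 of DD state that their contracts, called GEDCs, are sound and complete. Their Theorem 3 checks agent $a$ at a cost that depends on the specification through the factor $2^{2^{O(\ell_a^2)}}$, where $\ell_a=|\varphi_a|+|\Psi|$.

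In this paper we correct and strengthen these results. We consider finite Moore machines and $\omega$-regular contracts, and we assume neither that $\Psi$ is a safety property nor that agents observe all variables.

- We refute Theorem 1 of DD by two independent counterexamples (Proposition 1).
- We give a necessary and sufficient condition for soundness (Theorem 1). We also give a structural class of GEDCs that is sound and complete (Theorems 2 and 3).
- For the unchanged satisfaction relation, we lower the factor $2^{2^{O(\ell_a^2)}}$ to $2^{O(\ell_a^2)}$. This is optimal for the underlying Büchi automaton, and the problem is PSPACE-complete (Proposition 2 and Theorem 4).
- We show that soundness of a contract is 2EXPTIME-complete (Theorem 5). A rule that takes the size of the implementation into account avoids this test and runs in polynomial space (Theorem 6).
- We show that a contract satisfied by a correct system can be strengthened to a maximally permissive sound contract that this system still satisfies (Theorem 7).

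The complexity statements use the encoding conventions of Section 2.

Best-effort obligations go back to dominant strategies, which compose for safety properties but not in general (Damm and Finkbeiner 2014). Finkbeiner and Passing (2022) strengthen dominance so that it composes for many liveness properties. We instead determine when the given obligations compose. For this we use the *realizable part* of a specification (Abadi and Lamport 1993). The closest decision problem we know is open implication (Greimel et al. 2008), which compares the implementations of two LTL specifications of a single component. Recent work computes compositions and quotients of GR(1) contracts (Narter, Zhao, and Incer 2026), with Boolean rather than good-enough satisfaction.

The following example shows how a best-effort contract can fail.

**Example 1.1.** A dispatcher should send an order in every step, and a vehicle should drive in the step after each order. The dispatcher guarantees the orders. The vehicle guarantees to drive exactly when ordered. Each assumes the guarantee of the other.

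Now replace the dispatcher by one that never sends an order. The vehicle never drives, and it is excused because its assumption is violated. The dispatcher is excused too: against a vehicle that never drives, no sequence of orders would have met the goal. Both agents pass their checks, and the system does nothing.

## 2 Preliminaries

We fix notation and state the known results that we use.

**Languages.** Let $AP$ be a finite set of propositions and $\Sigma=2^{AP}$. A *trace* is a word $\sigma\in\Sigma^\omega$. Its letter at position $t\ge0$ is $\sigma[t]$, and its prefix of length $t$ is $\sigma[0,t)$. A *lasso* is an ultimately periodic trace. Every nonempty $\omega$-regular language contains one. A language $L$ is a *safety* language if it contains every trace all of whose prefixes extend to members of $L$.

**The Logic LTL[$\mathcal F$].** Formulas are built from propositions, true, false, $\bigcirc$, $\mathcal U$, and functions $f:[0,1]^k\to[0,1]$ from a set $\mathcal F$. This set includes $\neg x=1-x$, $\wedge=\min$, $\vee=\max$, and weighted averages. We write $\varphi(\sigma)\in[0,1]$ for the value of $\varphi$ on $\sigma$. Functions act on the values of their arguments, and $\bigcirc$ shifts the trace. With $\sigma^i$ the suffix from position $i$,
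$$(\varphi\,\mathcal U\,\psi)(\sigma)=\max_{i\ge 0}\ \min\{\psi(\sigma^i),\ \min_{j<i}\varphi(\sigma^j)\}.$$
The operators $\Diamond$ and $\Box$ are derived as usual. We identify a Boolean formula with its language.

**Encodings.** In complexity statements, the values of all subformulas are assumed to be rationals of polynomial length, and all quality functions to be computable in polynomial time. This holds for the Boolean connectives and for averages with rational weights. Automata and machines in the input may have Boolean formulas as transition guards. The size $|\mathcal A|\ge1$ of an automaton counts its states and its transitions, letter by letter.

**Automata and Games.** NBA and DPA stand for nondeterministic Büchi and deterministic parity automaton.

**(F1)** The values of $\varphi$ lie in a set of at most $2^{|\varphi|}$ candidates, computed bottom-up. For each value $u$, the language $\{\sigma:\varphi(\sigma)=u\}$ has a generalized NBA with at most $2^{|\varphi|^2}$ states and $|\varphi|$ acceptance sets. It can be explored on the fly in polynomial space (Almagor, Boker, and Kupferman 2016).

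**(F2)** An NBA with $m$ states can be converted into a DPA with $2^{O(m\log m)}$ states and $O(m)$ priorities (Piterman 2007). A deterministic automaton with $m$ states and a Muller condition on $k$ colors can be converted into a DPA with $m\,2^{O(k\log k)}$ states and $O(k)$ priorities (Thomas 1997).

**(F3)** A parity game of size $m$ with $k$ priorities can be solved in time $m^{O(k)}$. Each player has one positional strategy that wins from their whole winning region (Zielonka 1998).

**(F4)** LTL validity is PSPACE-complete (Sistla and Clarke 1985). LTL realizability by a finite Moore machine is 2EXPTIME-complete (Pnueli and Rosner 1989; Rosner 1992). Deciding whether every input sequence has an output sequence satisfying a given LTL formula is EXPSPACE-complete (Shimakawa, Hagihara, and Yonezaki 2013).

## 3 Multi-Agent Systems and Their Specifications

We use the model of DD without its restrictions on observation and on the shared requirement.

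**System Model.** Let $AP=I\uplus O_1\uplus\dots\uplus O_n$ with $n\ge2$. The *input* $\sigma_I$ of a trace is its projection to $I$. Agent $a$ writes $O_a$ and reads a given set $I_a\subseteq AP\setminus O_a$. DD consider *full observation*, where $I_a=AP\setminus O_a$.

An implementation of agent $a$ is a finite Moore machine $M_a$. Its output at position $t$ is determined by the values of $I_a$ before position $t$. Let $\mathcal L(M_a)\subseteq\Sigma^\omega$ be the set of traces consistent with $M_a$. A MAS is a tuple $\mathcal S=(M_1,\dots,M_n)$. For each input $x$, exactly one trace $\mathcal S(x)$ with input $x$ lies in $\bigcap_a\mathcal L(M_a)$.

**Compositional Specifications.** A specification has the form
$$\Phi=\mathit{comb}(\varphi_1,\dots,\varphi_n,\Psi),$$
where $\mathit{comb}$ is a non-decreasing quality function, $\varphi_a$ mentions only $I\cup O_a$, and $\Psi$ is any LTL[$\mathcal F$] formula. We call $\Psi$ a *safety* requirement if $\{\sigma:\Psi(\sigma)\ge w\}$ is a safety language for every $w$.

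The *value vector* of a trace is $\mathrm{val}(\sigma)=(\varphi_1(\sigma),\dots,\varphi_n(\sigma),\Psi(\sigma))$. The entries of a vector $d\in[0,1]^{n+1}$ are written $d[1],\dots,d[n],d[s]$. We put
$$d|_a=(d[a],d[s]),\qquad \nu_a(\sigma)=(\varphi_a(\sigma),\Psi(\sigma)).$$
Vectors are compared componentwise. Finally, $\ell_a=|\varphi_a|+|\Psi|$ and $\ell=\max_a\ell_a$.

**Good-Enough Satisfaction.** A trace $\sigma$ is *optimal* if $\Phi(\sigma)\ge\Phi(\tau)$ for all $\tau$ with $\tau_I=\sigma_I$. Let $\mathrm{Opt}$ be the set of optimal traces.

**Definition 1.** $\mathcal S\models\Phi$ if $\mathcal S(x)\in\mathrm{Opt}$ for every input $x$.

## 4 Sound Quantitative Contracts

We first recall contracts and their satisfaction. We then give the counterexamples, followed by the soundness and completeness theorems. Full proofs of the theorems are in Appendix A.

**Definition 2 (Contract).** A *clause* is a tuple $(H,D,\langle A_a,G_a\rangle_{a=1}^n)$. Here $H$ is an $\omega$-regular set of inputs, $D\subseteq[0,1]^{n+1}$ is a finite set of *decompositions*, and the assumptions $A_a$ and guarantees $G_a$ are $\omega$-regular sets of traces. A *contract* $C$ is a finite set of clauses.

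A contract is a *GEDC* if each clause carries a value $v$ of $\Phi$ and the following hold.

- **(G1)** Each $d\in D$ is the value vector of some trace, and $\mathit{comb}(d)=v$. Clauses of equal value have the same assumptions and guarantees.
- **(G2)** All $A_a$ and $G_a$ are safety languages, and $\bigcap_{b\ne a}G_b\subseteq A_a$. Every prefix of a member of $A_a$ can be continued within $A_a$ with any next output of agent $a$. Every prefix of a member of $G_a$ can be continued within $G_a$ with any next outputs of the other agents.
- **(G3)** For each input $x$ there are a clause with $x\in H$ and an optimal trace $\tau\in\bigcap_aA_a$ with $\tau_I=x$ and $\mathrm{val}(\tau)\in D$.

Conditions (G1)–(G3) restate Definitions 2–4 of DD for $\omega$-regular languages.

An *$a$-variant* of $\sigma$ is a trace that agrees with $\sigma$ outside $O_a$. Given an agent $a$ and a clause, we call $\sigma$ *collaborative* if $\nu_a(\tau)\ge d|_a$ for some $a$-variant $\tau$ of $\sigma$ and some $d\in D$.

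**Definition 3 (Satisfaction).** Let $K_a$ be the set of traces $\sigma$ that meet the following conditions for every clause with $\sigma_I\in H$ and $\sigma\in A_a$.

- **(i)** For every $a$-variant $\tau$ of $\sigma$ and every $d\in D$ with $\nu_a(\tau)\ge d|_a$, there is $d'\in D$ such that $\nu_a(\sigma)\ge d'|_a$ and $d'[b]=d[b]$ for all agents $b\neq a$.
- **(ii)** If $\sigma$ is collaborative, then $\sigma\in G_a$.
- **(iii)** If $\sigma$ is not collaborative, then $\varphi_a(\sigma)\ge\varphi_a(\tau)$ for every $a$-variant $\tau$ of $\sigma$.

A machine $M_a$ *complies* with $C$ if $\mathcal L(M_a)\subseteq K_a$. We write $\mathcal S\models C$ if all machines of $\mathcal S$ comply. The contract is *sound* if $\mathcal S\models C$ implies $\mathcal S\models\Phi$ for every MAS $\mathcal S$.

For GEDCs, this is the satisfaction relation in Definition 5 of DD. Their version of (i) also assumes collaboration, which already follows from the existence of $\tau$. Their version of (iii) compares with all traces on the same input, which is equivalent because $\varphi_a$ mentions only $I\cup O_a$.

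**Proposition 1.** *There are unsound GEDCs with two agents, full observation, and a safety requirement $\Psi$. One has a single decomposition. Another has trivial assumptions and guarantees, and a weighted average as $\mathit{comb}$.*

Examples 4.1 and 4.2 prove this. All our examples and reductions use the following *defaults*, unless stated otherwise:

- There are two agents with full observation, and $I=\emptyset$, $O_1=\{p\}$, $O_2=\{q\}$.
- $\Phi=\varphi_1\wedge\varphi_2\wedge\Psi$, and unspecified formulas and guarantees are true.
- There is one clause, in which $H$ contains all inputs, $D=\{(1,1,1)\}$, $A_1=G_2$, and $A_2=G_1$.

In each case, $G_a$ only restricts the outputs of agent $a$ in terms of earlier letters, and it always leaves a choice. Hence (G2) holds. We also use the two *echo machines* $E_1,E_2$, whose languages are
$$\epsilon_1=\neg p\wedge\Box(q\leftrightarrow\bigcirc p),\qquad \epsilon_2=\neg q\wedge\Box(p\leftrightarrow\bigcirc q).$$

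**Example 4.1.** To formalize Example 1.1, let
$$\Psi=\Box(p\wedge\bigcirc q),\qquad G_1=\Box p,\qquad G_2=\epsilon_2.$$
The trace $\{p\}\{p,q\}^\omega$ has value vector $(1,1,1)$ and lies in both guarantees, so this is a GEDC. That trace is the only one in $\mathcal L(E_2)\cap A_2$, so $E_2$ complies.

Let $M_1$ never output $p$. The only trace in $\mathcal L(M_1)\cap A_1$ is $\emptyset^\omega$. None of its 1-variants satisfies $\Psi$, since $q$ never holds. Thus (i) and (ii) are vacuous, and (iii) holds because $\varphi_1$ is constant. So $M_1$ complies. But $(M_1,E_2)$ produces $\emptyset^\omega$, with value $0$ instead of $1$.

**Example 4.2.** Let both guarantees be true, and let
$$\varphi_1=\Box\Diamond p,\qquad\varphi_2=\Diamond q\wedge\Diamond\Box\neg q,\qquad\Psi=\epsilon_1\vee\epsilon_2,\qquad\Phi=\tfrac14\varphi_1+\tfrac14\varphi_2+\tfrac12\Psi .$$
As a union of two safety languages, $\Psi$ is a safety requirement. On its traces, $p$ and $q$ occur the same finite or infinite number of times. The optimum is therefore $3/4$, attained by $\{p\}\{p,q\}^\omega$ and by $\{p\}\{q\}\emptyset^\omega$. Their value vectors give a GEDC with $D=\{(1,0,1),(0,1,1)\}$.

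Every $\sigma\in\mathcal L(E_a)$ satisfies $\Psi$ and is therefore collaborative. Condition (i) holds with $d'=d$ for the decomposition with $d[a]=0$. For the other decomposition, suppose an $a$-variant $\tau$ satisfies $\varphi_a\wedge\Psi$. The proposition of agent $a$ occurs equally often in $\tau$ and $\sigma$, namely as often as the proposition of the other agent. So $\sigma$ satisfies $\varphi_a$, and again $d'=d$ works.

Both echo machines thus comply. Together they produce $\emptyset^\omega$, with value $1/2$.

*Remark.* The examples correspond to two steps in the proof of DD. The induction for their Property 1 replaces the output of an agent and applies (i) and (ii) without showing that the new trace is still in $A_a$. Their Case 1 derives the value of $\Phi$ from (i) for one agent, although different agents may meet different decompositions. Moreover, Example 4.1 is exactly the contract that their completeness proof builds for the correct system consisting of "always $p$" and $E_2$. Completeness with respect to *sound* contracts therefore needs a different construction.

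To characterize soundness, we determine which traces a compliant agent can produce. Let $K\subseteq\Sigma^\omega$ and $V_a=I_a\cup O_a$. Let $K^{[a]}$ be the set of infinite words $w$ over $2^{V_a}$ such that every trace with projection $w$ lies in $K$.

Consider the game in which, in each round, agent $a$ sets $O_a$ and then an opponent sets $I_a$. A finite word over $2^{V_a}$ is *winning* if, continuing from it, the agent can force the complete word into $K^{[a]}$.

**Definition 4 (Realizable Part).** $\mathrm{Real}_a(K)$ is the set of traces whose projection $w$ to $V_a$ satisfies two conditions:

1. $w\in K^{[a]}$.
2. For every $t$ and every letter $c\in2^{V_a}$ that agrees with $w[t]$ on $O_a$, the word $w[0,t)\,c$ is winning.

**Theorem 1 (Exact Soundness).** *For every specification $\Phi$ and all observation sets $I_a$, a contract $C$ is sound if and only if*
$$\bigcap_{a=1}^n\mathrm{Real}_a(K_a)\subseteq\mathrm{Opt}.$$

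*Proof Sketch.* A compliant machine stays in its realizable part. Conversely, a non-optimal lasso in the intersection is produced by compliant machines that follow it and switch to winning strategies after any observed deviation. ∎

**Example 4.3.** Take the liveness requirement $\Psi=\Box\Diamond(p\wedge\bigcirc q)$, with $G_1=\Box(p\vee\bigcirc p)$ and $G_2=\Box(p\to\bigcirc q)$. The non-optimal trace $\emptyset^\omega$ lies in $K_1\cap K_2$. Nevertheless, the contract is sound.

To see this, take a trace outside $G_1\cap G_2$, and let $t$ be the first position at which a violation becomes visible. If $G_1$ is violated there, the opponent of agent 1 can set $q$ from position $t$ onward. Every resulting trace is in $A_1$, is collaborative, and violates (ii). If $G_2$ is violated, the opponent of agent 2 does the same with $p$. Hence the intersection of the realizable parts lies in $G_1\cap G_2$, which implies $\Psi$.

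We next give a sufficient condition that requires no game solving.

**Definition 5 (Separated GEDC).** A GEDC is *separated* if every clause, with value $v$, satisfies the following.

- **(a)** Membership in $G_a$ depends only on $I\cup O_a$, and $A_a=\bigcap_{b\ne a}G_b$.
- **(b)** $\mathit{comb}(d^1[1],\dots,d^n[n],\max_a d^a[s])\ge v$ for all $d^1,\dots,d^n\in D$.
- **(c)** For all $x\in H$ and $d\in D$, the set $\{\tau\in\bigcap_aG_a:\ \tau_I=x,\ \Psi(\tau)\ge d[s]\}$ is a safety language.

Condition (b) holds if $|D|=1$ or $\mathit{comb}=\min$. Condition (c) holds whenever $\Psi$ is a safety requirement, so in the setting of DD only (a) and (b) are needed.

**Theorem 2 (Soundness of Separated GEDCs).** *Every separated GEDC is sound.*

*Proof Sketch.* Start with the optimal trace from (G3), and repeatedly replace each agent's output by the response of its machine. By (a), the contract applies at every step. The traces converge to the actual trace. Condition (c) preserves the shared value in the limit, and (b) combines the values obtained by the agents. ∎

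This follows the replacement argument attempted by DD, which is related to the composition theorem of Damm and Finkbeiner (2014).

None of the three conditions can be omitted. Example 4.1 violates only (a), and Example 4.2 violates only (b). For (c), use the standard mutual-waiting example $\Psi=\Diamond p\wedge\Diamond q$ (see Finkbeiner and Passing 2022) with our defaults. The echo machines comply and produce $\emptyset^\omega$.

Separated GEDCs suffice for every correct system, even when $\Psi$ is not a safety requirement.

**Theorem 3 (Completeness).** *If $\mathcal S\models\Phi$, then $\mathcal S$ satisfies a separated, and hence sound, GEDC.*

*Proof Sketch.* Agent $a$ guarantees to produce on input $x$ the output that it has in $\mathcal S(x)$. This guarantee does not mention the outputs of other agents. ∎

## 5 Compositional Verification

Verification consists of a compliance check for each agent and one soundness check for the contract. We determine the complexity of both. Full proofs are in Appendix B.

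As in DD, a clause is given by $D$ and by NBAs $\mathcal H$, $\mathcal A_a$, $\overline{\mathcal G}_a$ over $\Sigma$. They recognize the traces with input in $H$, the assumption, and the complement of the guarantee. Put
$$c_a=\sum_{\text{clauses}}|\mathcal H|\cdot|\mathcal A_a|\cdot|\overline{\mathcal G}_a|.$$

**Procedure for Checking Satisfaction.** The second exponential in DD comes from (iii). To recognize non-collaborative traces, they complement a projected automaton. This can be avoided: on a trace that satisfies (i), collaboration is equivalent to the trace *itself* meeting some decomposition.

**Proposition 2.** *For every contract, one can construct an NBA $\mathcal C_a$ for $\Sigma^\omega\setminus K_a$ of size $2^{O(\ell_a^2)}c_a$. There is a family of GEDCs with safety requirements for which every such NBA has $2^{\Omega(\ell_a^2)}c_a$ states.*

*Proof Sketch.* Every violation is witnessed by a single $a$-variant, which the automaton guesses. For the lower bound, a formula of size $O(k)$ compares $k$-bit letters that are $k$ steps apart. ∎

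**Theorem 4 (Checking Satisfaction).** *Compliance of $M_a$ can be decided by a linear-time emptiness test on an NBA of size*
$$|M_a|\cdot2^{O(\ell_a^2)}\cdot c_a .$$
*The problem is PSPACE-complete. Hardness holds for separated GEDCs with two agents, full observation, a safety requirement, and a one-state machine.*

**Procedure for Checking Soundness.** We determinize the projection of each $\mathcal C_a$, solve one parity game per agent, and test the inclusion in Theorem 1.

**Theorem 5 (Checking Soundness).** *Soundness can be decided in time $2^{N^{O(1)}\cdot2^{O(\ell^2)}}$, where $N$ is the input length. The problem is 2EXPTIME-complete. Hardness holds for GEDCs with two agents, full observation, a safety requirement, and one decomposition, even when a correct system satisfying the contract is supplied.*

*Proof Sketch.* For hardness, we modify Example 4.1 so that the dispatcher may stay silent only if it realizes a given LTL formula. ∎

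This test makes a separate check of (G1)–(G3) unnecessary. Like the procedure of DD for those conditions, it is exponential in the contract and doubly exponential in the formulas. Its doubly exponential part involves only $\ell$, whereas theirs involves $|\Phi|$. The check that it replaces is also inherently expensive.

**Proposition 3.** *Deciding whether a contract is a GEDC is EXPSPACE-hard, even when $\Psi$ is true.*

Both checks can be avoided by bounding implementations, in the spirit of bounded synthesis (Finkbeiner and Schewe 2013). Let $\|M\|$ be the length of the encoding of $M$. Call $C$ *$k$-sound* if $\mathcal S\models C$ implies $\mathcal S\models\Phi$ for every MAS whose machines all have encodings of length at most $k$. Call $M_a$ *admitted* if it complies with $C$ and $C$ is $\|M_a\|$-sound. This condition does not depend on the actual implementations of the other agents.

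**Theorem 6 (A Sound Rule in Polynomial Space).** *For every specification and every contract $C$:*

1. *If all machines of $\mathcal S$ are admitted, then $\mathcal S\models\Phi$.*
2. *If $C$ is sound, the admitted machines are exactly the compliant ones. In particular, every correct system is admitted by some GEDC.*

*Deciding whether a machine is admitted is PSPACE-complete.*

*Proof Sketch.* The check for the largest machine covers the actual system. Systems of bounded size can be enumerated and verified in polynomial space. ∎

*Remark.* The enumeration takes time exponential in $\|M_a\|$. When implementations are revised often, it is preferable to establish soundness once, by Theorem 2 or 5, and then use Theorem 4.

**Modular Design.** The contract in Theorem 3 fixes the behavior of the system. For independent revision, we want as much freedom as soundness allows. We also want to repair a contract that fails the soundness test.

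**Theorem 7 (Maximally Permissive Repair).** *Let $\mathcal S\models\Phi$ and $\mathcal S\models C$. One can compute a contract $C'$, obtained by adding one clause to $C$, such that:*

1. *$C'$ is sound and $\mathcal S\models C'$.*
2. *If a machine complies with $C$ but not with $C'$, then it violates $\Phi$ together with some machines for the other agents that comply with $C'$.*

*Under full observation, the computation takes doubly exponential time.*

*Proof Sketch.* Start from the languages $\mathcal L(M_a)$. Enlarge them one at a time as far as soundness allows, taking the realizable part after each step. ∎

Each enlargement is a form of contract quotient (Benveniste et al. 2018). Weakening one component at a time also appears in maximal specification synthesis (Albarghouthi, Dillig, and Gurfinkel 2016).

For $C=\emptyset$, the theorem strengthens completeness: every correct system satisfies a sound contract under which no agent can be allowed any further implementation. The added guarantees are $\omega$-regular but need not be safety languages, and $C'$ need not be a GEDC.

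## 6 Conclusion

Table 1 compares our results with those of DD.

| | DD | This paper |
|---|---|---|
| Shared requirement | safety | any LTL[$\mathcal F$] formula |
| Observation | full | arbitrary |
| Soundness | stated for all GEDCs, but false | exact criterion, 2EXPTIME-complete |
| Completeness | by a possibly unsound GEDC | by a sound GEDC |
| Formula factor in the per-agent check | $2^{2^{O(\ell_a^2)}}$ | $2^{O(\ell_a^2)}$; the check is PSPACE-complete |

*Table 1: Comparison for finite Moore machines and $\omega$-regular contracts.*

Our results are theoretical, and we have not implemented the procedures. We leave open whether some sound rule can agree with Definition 3 on all sound contracts while running in time polynomial in the implementation and singly exponential in the specification and contract.

## References

Abadi, M.; and Lamport, L. 1993. Composing Specifications. *ACM TOPLAS* 15(1).

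Albarghouthi, A.; Dillig, I.; and Gurfinkel, A. 2016. Maximal Specification Synthesis. In *POPL*.

Almagor, S.; Boker, U.; and Kupferman, O. 2016. Formally Reasoning About Quality. *J. ACM* 63(3).

Almagor, S.; and Kupferman, O. 2020. Good-Enough Synthesis. In *CAV*.

Benveniste, A.; et al. 2018. Contracts for System Design. *Found. Trends Electron. Des. Autom.* 12(2–3).

Damm, W.; and Finkbeiner, B. 2014. Automatic Compositional Synthesis of Distributed Systems. In *FM*.

Dewes, R.; and Dimitrova, R. 2023. Compositional High-Quality Synthesis. In *ATVA*.

Dewes, R.; and Dimitrova, R. 2024. Contract-based Design and Verification of Multi-Agent Systems with Quantitative Temporal Requirements. arXiv:2412.13114. Our references to statements and proofs are to this version.

Finkbeiner, B.; and Passing, N. 2022. Synthesizing Dominant Strategies for Liveness. arXiv:2210.01660.

Finkbeiner, B.; and Schewe, S. 2013. Bounded Synthesis. *STTT* 15(5–6).

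Greimel, K.; Bloem, R.; Jobstmann, B.; and Vardi, M. Y. 2008. Open Implication. In *ICALP*.

Narter, Y.; Zhao, E.; and Incer, I. 2026. Computing GR(1) Assume-Guarantee Contracts. arXiv:2610.37534.

Piterman, N. 2007. From Nondeterministic Büchi and Streett Automata to Deterministic Parity Automata. *LMCS* 3(3).

Pnueli, A.; and Rosner, R. 1989. On the Synthesis of a Reactive Module. In *POPL*.

Rosner, R. 1992. *Modular Synthesis of Reactive Systems*. PhD thesis, Weizmann Institute of Science.

Shimakawa, M.; Hagihara, S.; and Yonezaki, N. 2013. Complexity of Strong Satisfiability Problems for Reactive System Specifications. *IEICE Trans. Inf. Syst.* E96-D(10).

Sistla, A. P.; and Clarke, E. M. 1985. The Complexity of Propositional Linear Temporal Logics. *J. ACM* 32(3).

Thomas, W. 1997. Languages, Automata, and Logic. In *Handbook of Formal Languages*, vol. 3.

Zielonka, W. 1998. Infinite Games on Finitely Coloured Graphs with Applications to Automata on Infinite Trees. *Theor. Comput. Sci.* 200(1–2).

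## Appendix A: Proofs from Section 4

The languages $K_a$ are $\omega$-regular by Proposition 2, whose proof does not use this appendix.

The language $\mathrm{Opt}$ is $\omega$-regular too. An NBA $\mathcal N$ for its complement chooses candidate value vectors $d,d'$ with $\mathit{comb}(d)<\mathit{comb}(d')$. While reading $\sigma$, it guesses a trace $\tau$ with the same input and checks $\mathrm{val}(\sigma)=d$ and $\mathrm{val}(\tau)=d'$. By (F1), it has $2^{O(n\ell^2)}$ states and can be explored in polynomial space.

**Lemma 1.** *If $K$ is $\omega$-regular, then $\mathrm{Real}_a(K)$ is an effectively $\omega$-regular subset of $K$. Moreover, for machines $M$ of agent $a$:*

1. *If $\mathcal L(M)\subseteq K$, then $\mathcal L(M)\subseteq\mathrm{Real}_a(K)$.*
2. *For each lasso $\sigma\in\mathrm{Real}_a(K)$, there is $M$ with $\sigma\in\mathcal L(M)\subseteq K$.*

*Proof.* The inclusion in $K$ follows from the first condition of Definition 4.

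The complement of $K^{[a]}$ is the projection of the complement of $K$. By (F2), $K^{[a]}$ therefore has a DPA $\mathcal P$. Consider the parity game on $\mathcal P$ in which the agent chooses the $O_a$-part of each letter and the opponent completes it. A finite word is winning exactly when it leads to a winning state of this game.

Call the transition from state $r$ on letter $c$ *forbidden* if some letter that agrees with $c$ on $O_a$ leads from $r$ to a non-winning state. Redirect the forbidden transitions to a rejecting sink, and ignore propositions outside $V_a$. The resulting DPA recognizes $\mathrm{Real}_a(K)$.

(1) Membership in $\mathcal L(M)$ depends only on $V_a$. Hence the projection $w$ of any trace of $M$ lies in $K^{[a]}$. Suppose $c$ agrees with $w[t]$ on $O_a$. Since $M$ is a Moore machine, $w[0,t)\,c$ is consistent with $M$. Continuing with $M$ forces the word into $K^{[a]}$, so this prefix is winning.

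(2) Let $w$ be the projection of $\sigma$. The machine $M$ tracks the state of $\mathcal P$ and a position in the lasso. While the history is $w[0,t)$, it outputs $w[t]\cap O_a$. At the first deviation, the history has the form $w[0,t)\,c$ with $c$ agreeing with $w[t]$ on $O_a$, so it is winning. From then on, $M$ follows the positional winning strategy from (F3).

This machine is finite, and $\sigma\in\mathcal L(M)$. Every word over $2^{V_a}$ that it generates either equals $w$ or follows a winning strategy after a winning prefix. All these words lie in $K^{[a]}$, so $\mathcal L(M)\subseteq K$. ∎

**Proof of Theorem 1.** Suppose the inclusion holds and $\mathcal S\models C$. By Lemma 1(1),
$$\bigcap_a\mathcal L(M_a)\subseteq\bigcap_a\mathrm{Real}_a(K_a)\subseteq\mathrm{Opt},$$
so $\mathcal S\models\Phi$.

If the inclusion fails, the $\omega$-regular language $\big(\bigcap_a\mathrm{Real}_a(K_a)\big)\setminus\mathrm{Opt}$ contains a lasso $\sigma$. Lemma 1(2) gives compliant machines $M_a$ with $\sigma\in\mathcal L(M_a)$ for every $a$. The resulting system satisfies $C$, but $\mathcal S(\sigma_I)=\sigma$ is not optimal. ∎

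**Proof of Theorem 2.** Let $\mathcal S\models C$. Fix an input $x$ and put $\sigma=\mathcal S(x)$. Take a clause and an optimal trace $\tau_0$ as in (G3). The value $v$ of this clause is the optimum for $x$. Since $n\ge2$, condition (a) gives $G:=\bigcap_aG_a=\bigcap_aA_a$. Thus $\tau_0$ belongs to
$$J=\{\tau\in G:\ \tau_I=x\text{ and }\mathrm{val}(\tau)\ge d\text{ for some }d\in D\}.$$
Let $r_a(\tau)$ be the unique $a$-variant of $\tau$ in $\mathcal L(M_a)$.

*Invariance.* We show $r_a(J)\subseteq J$. Let $\tau\in J$ with $\mathrm{val}(\tau)\ge d$, and put $\tau'=r_a(\tau)$. For $b\ne a$, the traces $\tau$ and $\tau'$ agree on $I\cup O_b$. Hence $\tau'\in G_b$ and $\varphi_b(\tau')\ge d[b]$.

In particular $\tau'\in A_a$, so (i)–(iii) hold for $\tau'$. Its variant $\tau$ shows that it is collaborative, and (ii) gives $\tau'\in G_a$. Condition (i) gives $d'\in D$ with $\nu_a(\tau')\ge d'|_a$ and $d'[b]=d[b]$ for all agents $b\ne a$. Therefore $\mathrm{val}(\tau')\ge d'$ and $\tau'\in J$.

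*Convergence.* Define $\tau_{t+1}=r_n(\cdots r_1(\tau_t)\cdots)\in J$. Suppose a trace with input $x$ agrees with $\sigma$ before position $t$. Applying $r_a$ preserves this agreement, makes the $O_a$-part of position $t$ agree with $\sigma$, and changes no other agent's output. By induction, $\tau_t[0,t)=\sigma[0,t)$.

*The limit.* Since $D$ is finite, some $d^0\in D$ satisfies $\mathrm{val}(\tau_t)\ge d^0$ for infinitely many $t$. By (c), $\sigma\in G$ and $\Psi(\sigma)\ge d^0[s]$. In particular, (i)–(iii) hold for $\sigma$ and every agent.

Suppose $\sigma$ is not collaborative for agent $a$. Choose $t$ with $\mathrm{val}(\tau_t)\ge d^0$, and consider the $a$-variant of $\sigma$ that takes its $O_a$-part from $\tau_t$. Its local value is at least $d^0[a]$, so (iii) gives $\varphi_a(\sigma)\ge d^0[a]$. Then $\nu_a(\sigma)\ge d^0|_a$, which makes $\sigma$ collaborative, a contradiction.

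So $\sigma$ is collaborative for each $a$, and (i) gives $d^a\in D$ with $\nu_a(\sigma)\ge d^a|_a$. By monotonicity and (b),
$$\Phi(\sigma)\ge\mathit{comb}\big(d^1[1],\dots,d^n[n],\max_a d^a[s]\big)\ge v.\qquad∎$$

**Proof of Theorem 3.** Define
$$G_a=\{\sigma:\ \sigma\text{ and }\mathcal S(\sigma_I)\text{ agree on }O_a\},\qquad A_a=\bigcap_{b\ne a}G_b.$$
A deterministic automaton for $G_a$ simulates $\mathcal S$ on the input and rejects at the first disagreement on $O_a$. Hence $G_a$ and $A_a$ are $\omega$-regular safety languages. Condition (a) holds by construction. Condition (G2) follows because $A_a$ does not depend on $O_a$, and $G_a$ does not depend on the outputs of other agents.

For each of the finitely many vectors $d$ of the form $\mathrm{val}(\mathcal S(x))$, include a clause with these assumptions and guarantees, value $\mathit{comb}(d)$, $D=\{d\}$, and
$$H_d=\{x:\mathrm{val}(\mathcal S(x))=d\}.$$
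The set $H_d$ is a projection of an $\omega$-regular language, so it is $\omega$-regular. Condition (G1) is immediate, and the optimal trace $\mathcal S(x)$ witnesses (G3). Condition (b) holds since $|D|=1$. The only trace in $\bigcap_aG_a$ with input $x$ is $\mathcal S(x)$. So each set in (c) has at most one element and is a safety language. The contract is thus a separated GEDC.

For compliance, let $\sigma\in\mathcal L(M_a)\cap A_a$ have input $x\in H_d$. Then $\sigma$ and $\mathcal S(x)$ agree outside $O_a$. Both lie in $\mathcal L(M_a)$, so they are equal. Hence $\mathrm{val}(\sigma)=d$ and $\sigma\in G_a$. This gives (i) and (ii), and (iii) is vacuous. ∎

## Appendix B: Details of the Procedures from Section 5

### Automata Constructions

**Proof of Proposition 2.** *Upper bound.* Fix a clause and a trace $\sigma\in A_a$ with $\sigma_I\in H$. We claim that $\sigma$ violates one of (i)–(iii) exactly when it has an $a$-variant $\tau$ such that $y=\nu_a(\sigma)$ and $z=\nu_a(\tau)$ satisfy one of the following.

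- **(V1)** Some $d\in D$ has $z\ge d|_a$, and no $d'\in D$ that agrees with $d$ on all agents $b\ne a$ has $y\ge d'|_a$.
- **(V2)** Some $d\in D$ has $z\ge d|_a$, and $\sigma\notin G_a$.
- **(V3)** No $d\in D$ has $y\ge d|_a$, and the first entry of $z$ exceeds that of $y$.

The existence of a variant with (V1) is the negation of (i). Likewise, (V2) expresses the negation of (ii).

Suppose (iii) fails. Then $\sigma$ is not collaborative. Since $\sigma$ is a variant of itself, no $d\in D$ has $y\ge d|_a$. The variant witnessing the failure therefore satisfies (V3).

Conversely, suppose (V3) holds. If $\sigma$ is not collaborative, then (iii) fails. If it is collaborative, then (i) demands some $d'\in D$ with $y\ge d'|_a$, so (i) fails. This proves the claim.

For each clause there are at most $2^{2\ell_a}$ candidate pairs $(y,z)$. Apart from the test $\sigma\notin G_a$, conditions (V1)–(V3) depend only on $(y,z)$ and $D$, and can be evaluated in polynomial time per pair. For each pair and each case that passes this evaluation, form the product of:

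- $\mathcal H$ and $\mathcal A_a$, and also $\overline{\mathcal G}_a$ in case (V2);
- the two automata from (F1) that check $\nu_a(\sigma)=y$;
- the two automata that check $\nu_a(\tau)=z$, where the $O_a$-part of $\tau$ is guessed letter by letter.

The last four automata together have at most $2^{2\ell_a^2}$ product states. Converting the $O(\ell_a)$ acceptance sets into one costs a factor $O(\ell_a)$. A transition of the product is determined by transitions of the contract automata and by the source and target states of the other components. So the product has size $2^{O(\ell_a^2)}|\mathcal H||\mathcal A_a||\overline{\mathcal G}_a|$. The disjoint union of all these products is the required automaton $\mathcal C_a$.

*Lower bound.* Use the defaults with $I=\{i_1,\dots,i_k\}$, and let $\oplus$ be the unweighted average. Put $\theta_0=\mathsf{false}$, $\theta_j=i_j\oplus\theta_{j-1}$, and $\theta=\theta_k$. The value of $\theta$ encodes the current input letter injectively. Let
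$$\Psi=\Box\big((\theta\oplus\neg\bigcirc^k\theta)\wedge(\neg\theta\oplus\bigcirc^k\theta)\big).$$
At position $t$, the body has value $\frac12-\frac12|\theta(\sigma^t)-\theta(\sigma^{t+k})|$. So $\Psi$ is a safety requirement of size $O(k)$. Its value is at most $1/2$, with equality exactly when the input has period $k$.

For each value $v$ of $\Psi$, take a clause with $D=\{(1,1,v)\}$. For $v=1/2$ let $G_1=A_2=\Box\neg p$, and let all other assumptions and guarantees be true. Every trace is optimal, and the traces without $p$ witness (G3). This gives a GEDC with $c_1=2^{O(k)}$.

Since variants have equal value vectors, only (ii) can fail. Thus $\Sigma^\omega\setminus K_1$ consists of the traces whose input has period $k$ and in which $p$ occurs.

Take any NBA for this language. For each $w\in(2^I)^k$, fix an accepting run on the trace with input $w^\omega$ and constant output $\{p\}$. Suppose the runs for $w\ne w'$ are in the same state after $k$ letters. Then the NBA accepts a trace with input $w\,(w')^\omega$, which does not have period $k$. So the NBA has at least $2^{k^2}=2^{\Omega(\ell_1^2)}c_1$ states. ∎

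### Checking Satisfaction

**Proof of Theorem 4.** The machine complies exactly when $\mathcal L(M_a)\cap\mathcal L(\mathcal C_a)=\emptyset$. The product automaton has the stated size.

To detect a violation in polynomial space, guess the clause, the pair $(y,z)$, and one of (V1)–(V3). Then guess an accepting lasso of the corresponding product with $M_a$, one transition at a time. By (F1), this needs polynomial space. Since NPSPACE equals PSPACE and is closed under complement, compliance is in PSPACE.

For hardness, let $\chi$ be an LTL formula over $I$, and use the defaults with $\varphi_1=\chi\vee p$. This is a separated GEDC. Every trace has a 1-variant with value vector $(1,1,1)$. So the machine that never outputs $p$ complies exactly when $\chi$ is valid. Now apply (F4). ∎

### Checking a Given Contract

**Proof of Theorem 5.** *Upper bound.* Each $\mathcal C_a$ has at most $m=N^{O(1)}2^{O(\ell^2)}$ states, and projection adds none. There are at most $2^N$ letters. By (F2), the game in Lemma 1 has size $2^{O(m\log m+N)}$ and $O(m)$ priorities. By (F3), it can be solved in time $2^{(m+N)^{O(1)}}$.

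This yields a DPA, and hence an NBA, for $\mathrm{Real}_a(K_a)$ with $2^{O(m\log m)}$ states. The intersection of these $n\le N$ automata with $\mathcal N$ has $2^{O(Nm\log m+N\ell^2)}$ states. By Theorem 1, its emptiness is equivalent to soundness. The time bound follows.

*Lower bound.* Let $\chi$ be an LTL formula with inputs $I$ and outputs $Y$, and let $p,q$ be fresh. Use the defaults with $O_1=Y\cup\{p\}$ and
$$\varphi_1=p\vee\chi,\qquad\Psi=p\wedge\bigcirc q,\qquad G_2=A_1=(p\leftrightarrow\bigcirc q).$$
On every input, setting $p$ and $q$ forever gives the vector $(1,1,1)$ within both assumptions. So this is a GEDC, and the optimum is always $1$.

The machine $E_2$ always satisfies $G_2$. If $p$ holds initially, its trace satisfies $\Psi$. Otherwise the trace is not collaborative, and (iii) is trivial. So $E_2$ complies. A machine that always outputs $p$ also complies, because its traces in $A_1$ have vector $(1,1,1)$. These two machines form a correct system satisfying the contract.

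We show that the contract is sound exactly when $\chi$ is unrealizable.

Suppose $\chi$ is realizable. Let $M_1$ realize it and never output $p$. On its traces in $A_1$, $q$ is false at position 1, so none is collaborative. Condition (iii) holds because $\varphi_1$ has value 1. Thus $(M_1,E_2)$ satisfies the contract and has value $0$.

Suppose $\chi$ is unrealizable, and let $(M_1,M_2)$ satisfy the contract. Assume $M_1$ does not output $p$ initially. Its traces with $q$ constantly false are then in $A_1$ and are not collaborative. Each has a 1-variant with $\varphi_1=1$, so (iii) forces it to satisfy $\chi$. Fixing $q$ to false would thus turn $M_1$ into a realization of $\chi$, a contradiction.

Hence $p$ holds initially on every trace of the system. Such a trace satisfies $\varphi_1$, lies in $A_2=\Sigma^\omega$, and is collaborative for agent 2. By (i), it satisfies $\Psi$, so its value is $1$.

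Hardness follows from (F4), since 2EXPTIME is closed under complement. ∎

**Proof of Proposition 3.** For $\chi$ over inputs $I$ and outputs $Y$, use the defaults with $O_1=Y\cup\{p\}$, $\varphi_1=p\vee\chi$, and $G_1=A_2=\neg p$. Conditions (G1) and (G2) hold, and the optimum is always $1$. Within the assumptions, value 1 is attained exactly by the traces that satisfy $\chi$. So (G3) says that every input has an output satisfying $\chi$. Now apply (F4). ∎

**Proof of Theorem 6.** For (1), let $k=\max_a\|M_a\|$. A machine attaining this maximum is admitted, so $C$ is $k$-sound. All machines of $\mathcal S$ comply and have length at most $k$. Hence $\mathcal S\models\Phi$.

For (2), a sound contract is $k$-sound for every $k$. The second assertion then follows from Theorem 3.

To decide admission, first check compliance of $M_a$. Then enumerate all $n$-tuples of strings of length at most $\|M_a\|$. For each tuple, test whether it encodes a MAS, whether all its machines comply, and whether their product intersects $\mathcal L(\mathcal N)$. The contract fails to be $\|M_a\|$-sound exactly when some tuple passes all three tests.

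The first test takes polynomial space, since letters can be enumerated to check the guards. The second does by Theorem 4. The third is an on-the-fly emptiness test whose states have polynomial length. So admission is in PSPACE.

The contracts in the hardness proof of Theorem 4 are sound by Theorem 2. By (2), the same reduction proves that admission is PSPACE-hard. ∎

### Modular Design

**Proof of Theorem 7.** Let $K_a$ be the obligations of $C$. For $a=1,\dots,n$, define successively
$$X_a=\bigcap_{b<a}R_b\cap\bigcap_{b>a}\mathcal L(M_b),\qquad T_a=K_a\setminus(X_a\setminus\mathrm{Opt}),\qquad R_a=\mathrm{Real}_a(T_a).$$
By Lemma 1, these languages are effectively $\omega$-regular, and $R_a\subseteq T_a\subseteq K_a$.

Add to $C$ the clause in which $H$ contains all inputs, $D=\{(0,\dots,0)\}$, $A_a=\Sigma^\omega$, and $G_a=R_a$. For this clause, every trace is collaborative and satisfies (i). Hence the obligation of agent $a$ under $C'$ is $K_a\cap R_a=R_a$.

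*Soundness and satisfaction.* We show by induction that $X_a\cap\mathcal L(M_a)\subseteq\mathrm{Opt}$. For $a=1$, this is the hypothesis $\mathcal S\models\Phi$.

Suppose it holds for $a$. Together with $\mathcal S\models C$, it gives $\mathcal L(M_a)\subseteq T_a$. By Lemma 1(1), $\mathcal L(M_a)\subseteq R_a$, so $M_a$ complies with $C'$. Also, $X_a\cap R_a\subseteq\mathrm{Opt}$ by the definition of $T_a$. For $a<n$, this is the claim for $a+1$, because
$$X_a\cap R_a=X_{a+1}\cap\mathcal L(M_{a+1}).$$
For $a=n$, it says $\bigcap_bR_b\subseteq\mathrm{Opt}$, so $C'$ is sound.

*Maximality.* Let $M'_a$ comply with $C$ but not with $C'$. By Lemma 1(1), $\mathcal L(M'_a)\not\subseteq T_a$. Since $\mathcal L(M'_a)\subseteq K_a$, there is a lasso
$$\sigma\in(\mathcal L(M'_a)\cap X_a)\setminus\mathrm{Opt}.$$
For $b<a$, Lemma 1(2) gives $M'_b$ with $\sigma\in\mathcal L(M'_b)\subseteq T_b$. By Lemma 1(1), this machine complies with $C'$. For $b>a$, take $M'_b=M_b$. The system $(M'_1,\dots,M'_n)$ produces $\sigma$ and so violates $\Phi$.

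*Complexity under full observation.* Here $T_a^{[a]}=T_a$, so no projection is needed. Let $\mathcal P_0$ be the product of DPAs for $\mathrm{Opt}$, all $K_b$, and all $\mathcal L(M_b)$. Color each state by its tuple of priorities. This automaton has doubly exponentially many states and exponentially many colors.

Inductively, $T_a$ is recognized by a Muller condition on the colors of $\mathcal P_{a-1}$. Whether a prefix is winning for $T_a$ depends only on the state it reaches. By (F2) and (F3), the winning states can be computed in doubly exponential time.

Obtain $\mathcal P_a$ from $\mathcal P_{a-1}$ by adding one bit to states and colors. The bit is set permanently when a forbidden transition, in the sense of the proof of Lemma 1, is taken. Then $R_a$ consists of the traces in $T_a$ on which the bit is never set. This is a Muller condition on $\mathcal P_a$, and all earlier languages remain recognizable in this way.

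After $n$ steps, the numbers of states and colors have grown only by a factor $2^n$. A final application of (F2) gives DPAs, and hence NBAs, of doubly exponential size for the complements of the $R_a$. ∎
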